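\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Fast Restricted Isometries in Any Basis\\ from $O(k\log(N/k))$ Random Bits at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restricted isometry preserves the squared length of every $k$-sparse vector in $\R^N$ up to a factor $1\pm\eta$.
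Rao sampled one with $Q=O(k\log(N/k)\eta^{-2})$ rows from $O(k\log(N/k)\log k)$ random bits, for fixed $\eta$.
For $k$ at least polylogarithmic in $N$, we obtain the same number of rows from $O(k\log(N/k))$ bits, with no dependence on $\eta$.
The same matrix works for sparsity in any fixed orthonormal basis, and can be applied to a vector in time $O(N\log Q+Q\operatorname{polylog}N)$.
The construction also covers low-rank matrices.
\end{abstract}

\section{Introduction}

The $(k,\eta)$-restricted isometry property of Cand\`es and Tao~\cite{CT05} asks of a matrix $\Phi\in\R^{Q\times N}$ that
\[
\bigl|\|\Phi x\|_2^2-\|x\|_2^2\bigr|\le\eta\|x\|_2^2
\]
whenever $x$ has at most $k$ nonzero entries.
In compressed sensing, signals are often sparse only in some orthonormal basis $U$, and the property is then needed for $\Phi U$.

The first parameter to minimize is the number of rows.
One needs $Q=\Omega(k\log(N/k))$~\cite{FPRU10}, and independent random signs achieve $Q=O(k\log(eN/k)\eta^{-2})$~\cite{BDDW08}.
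As usual, we call this number optimal.
Deterministic constructions remain far from it.
Bourgain et al.~\cite{BDFKK11} passed the barrier $k\approx\sqrt Q$, and K\"ummerle and Mixon~\cite{KM26} recently reached $k=Q^{2/3-o(1)}$.

This gap motivates counting random bits.
Write $p=k\log(eN/k)$.
The Johnson--Lindenstrauss families of Kane, Meka and Nelson~\cite{KMN11} give the optimal number of rows, in any basis, from $O(p\log(p/\eta))$ bits.
A construction based on the Legendre symbol uses $O(k\log k\log N)$ bits for fixed $\eta$, and has more rows~\cite{BFMM16}.
The closest result to ours is due to Rao~\cite{R23}, who used small-bias distributions to get the optimal number of rows from $O(p\log k)$ bits.
That argument is specific to the standard basis, and its count becomes $O(p\log(k/\eta))$ when $\eta$ is tracked.

A separate line of work concerns the time needed to compute $\Phi x$.
Optimal constructions with time $O(N\log N)$ are known for $k$ up to roughly $\sqrt N$~\cite{AL09,AR14,JPSSS22,C26}.
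For general $k$, fast constructions come from random rows of a Fourier or Hadamard matrix~\cite{RV08,NPW14,HR17}.
They use more rows: the recent bound of Burstein, Iosevich and Krause~\cite{BIK26} is $O(p\log k)$ for fixed $\eta$.

We remove the factor $\log(k/\eta)$ from Rao's bound with a matrix that is also fast and independent of the basis.

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that, for all $(\log_2N)^{C_0}\le k\le N$ and $0<\eta<1$, there is a random matrix $\Phi\in\R^{Q\times N}$ with $Q=O(k\log(eN/k)\eta^{-2})$ and the following properties.
\begin{enumerate}
\item It is sampled in time $\operatorname{poly}(N)$ from $O(k\log(eN/k))$ random bits.
\item For every orthogonal matrix $U$, the matrix $\Phi U$ has the $(k,\eta)$-restricted isometry property with probability at least $1-1/N$.
\item Once sampled, $\Phi$ and $\Phi^T$ can be applied to any vector with $O(N\log Q+Q\log^{C_0}N)$ arithmetic operations.
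\end{enumerate}
None of the implied constants depends on $\eta$.
\end{theorem}

The proof uses little about sparse vectors, and applies equally to low-rank matrices.

\begin{theorem}\label{thm:rank}
Let $N=n_1n_2$, $(\log_2N)^{C_0}\le k\le\min(n_1,n_2)$ and $0<\eta<1$.
From $O(k(n_1+n_2))$ random bits one can sample a linear map $\R^{n_1\times n_2}\to\R^Q$ with $Q=O(k(n_1+n_2)\eta^{-2})$ that, with probability at least $1-1/N$, preserves the squared Frobenius norm of every matrix of rank at most $k$ up to a factor $1\pm\eta$.
The running times are as in Theorem~\ref{thm:main}.
\end{theorem}

Smaller values of $k$ are covered, in the standard basis, by Proposition~\ref{prop:small}.
Hence for fixed $\eta$ and \emph{every} $k$, the optimal number of rows is achieved with $O(k\log(eN/k))$ bits and multiplication time $N\operatorname{polylog}N$.
The constant $C_0$ is large and has not been optimized.
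In contrast with~\cite{R23}, the matrix of Theorem~\ref{thm:main} does not have entries of equal magnitude, and we prove only a polynomially small failure probability.

The proofs in~\cite{KMN11,R23} show that a fixed vector is distorted with probability $e^{-\Omega(p)}$, and then take a union bound.
We use a sequence of union bounds of decreasing size.
A first map spreads every sparse vector evenly over many blocks.
This map may have $Q\operatorname{polylog}N$ rows, and that slack makes it cheap to sample.
Each block is then transformed by a random matrix.
With $O(p)$ bits we ensure that, for each sparse vector, only a $2^{-10}$ fraction of the blocks behave badly.
These blocks carry so little mass that, in bounding their contribution, we can afford to halve the sparsity at the price of a constant factor.
The next union bound is therefore cheaper, and iterating gives geometric series for both the error and the number of bits.

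Several ingredients are borrowed.
Trading sparsity for accuracy is a standard device in the theory of restricted isometries.
Lemmas~\ref{lem:chain} and~\ref{lem:kw} are limited-independence versions of arguments of Rudelson and Vershynin~\cite{RV08} and of Krahmer and Ward~\cite{KW11}.
Reducing first to a slightly suboptimal dimension appears in~\cite{KMN11,NPW14}, and dual BCH matrices are used as in~\cite{AL09}.
Reusing one long string through an extractor is due to Nisan and Zuckerman~\cite{NZ96}, and components of gradually changing independence appear in~\cite{KMN11,CRSW13}.

\section{Preliminaries}

Throughout, $\Lambda=\log_2N$, and $C$ is an absolute constant that may change between occurrences.
We assume that $N$ is large, since otherwise the identity matrix suffices.
For a matrix $M$, we write $\|M\|_2$ for the operator norm and $\|M\|_{S_2}$ for the Frobenius norm, and we let
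\[
\|M\|_{(r)}=\max\{|x^TMy| : x,y\text{ are $r$-sparse unit vectors}\}.
\]
Splitting $x$ and $y$ into $t$ pieces shows that $\|M\|_{(tr)}\le t\|M\|_{(r)}$.
For a vector $y$, let $\|y\|_{[r]}$ be the $\ell_2$ norm of its $r$ largest coordinates in absolute value, and let $D_y$ be the diagonal matrix with diagonal $y$.
Restriction to a set $I$ of coordinates is denoted by $P_I$, and $H$ is the symmetric orthogonal Walsh--Hadamard matrix of the appropriate size.

The unit sphere of $\R^d$ has a $\delta$-net of size $(1+2/\delta)^d$.
Restricting a bilinear or quadratic form to $1/4$-nets decreases its maximum absolute value by a factor of at most $2$.

An \emph{$\ell$-wise independent sign matrix} is a diagonal matrix whose diagonal entries are $\ell$-wise independent and uniform in $\{-1,1\}$.
In dimension $n$ it costs $O(\ell\log n)$ bits.
We use the following forms of the Khintchine and Hanson--Wright inequalities~\cite{HW71}.
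They follow from the usual moment bounds and Markov's inequality, applied to a moment whose order is an even power-of-two integer in $[w,2w]$.

\begin{theorem}\label{thm:hw}
Let $w\ge1$ be an integer and let $\xi$ be a vector of $4w$-wise independent uniform signs.
For every vector $a$ and symmetric matrix $B$, each of the following holds with probability at least $1-e^{-w}$:
\[
|\langle\xi,a\rangle|\le C\sqrt w\|a\|_2,
\qquad
|\xi^TB\xi-\tr B|\le C\bigl(\sqrt w\|B\|_{S_2}+w\|B\|_2\bigr).
\]
\end{theorem}

The next statement is the extractor of Guruswami, Umans and Vadhan~\cite{GUV09} for min-entropy $2\kappa$, written as a sampler.

\begin{theorem}\label{thm:guv}
For all integers $a\ge2\kappa>0$ and all $0<\delta<1$, there is a function
\[
\Ext:\{0,1\}^a\times\{0,1\}^{O(\log(a/\delta))}\to\{0,1\}^\kappa,
\]
computable in polynomial time, with the following property.
If $E\subseteq\{0,1\}^\kappa$ has density $\mu$, then at most $2^{2\kappa}$ strings $X$ satisfy $\Pr_u[\Ext(X,u)\in E]>\mu+\delta$.
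\end{theorem}

The following definition records what we need to know about the signals.

\begin{definition}\label{def:model}
A \emph{model of complexity $p$ and depth $\lambda$} is a sequence $\Sigma_0\supseteq\dots\supseteq\Sigma_\lambda$ of nonempty compact sets of unit vectors, with finite subsets $\cN_i\subseteq\Sigma_i$, such that $\ln|\cN_i|\le2^{-i/2}p$ and, for every matrix $M$, the quantities $\|M\|_{\Sigma_i}=\max_{x,y\in\Sigma_i}|x^TMy|$ satisfy
\[
\|M\|_{\Sigma_i}\le2\max_{x,y\in\cN_i}|x^TMy|\quad(i\le\lambda),
\qquad
\|M\|_{\Sigma_i}\le2\|M\|_{\Sigma_{i+1}}\quad(i<\lambda).
\]
\end{definition}

\begin{lemma}\label{lem:models}
Each of the following is the set $\Sigma_0$ of a model of depth $\lfloor\log_2k\rfloor$.
\begin{enumerate}
\item The unit vectors $Ux\in\R^N$ with $x$ $k$-sparse, for a fixed orthogonal $U$, with complexity $Ck\ln(eN/k)$.
\item The $n_1\times n_2$ matrices of rank at most $k$ and Frobenius norm $1$, with complexity $Ck(n_1+n_2)$.
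\end{enumerate}
\end{lemma}

\begin{proof}
Define $\Sigma_i$ by replacing $k$ with $k_i=\lceil k/2^i\rceil\le2k/2^i$.
An element of $\Sigma_i$ is a sum of two orthogonal multiples of elements of $\Sigma_{i+1}$, whose norms add up to at most $\sqrt2$.
This gives $\|M\|_{\Sigma_i}\le2\|M\|_{\Sigma_{i+1}}$.

In the first case, take a $1/4$-net on each support.
Then $\ln|\cN_i|\le k_i\ln(9eN/k_i)\le C2^{-i/2}k\ln(eN/k)$.
In the second case, $\Sigma_i$ has a $1/6$-net $\cN_i$ of size at most $54^{(n_1+n_2+1)k_i}$~\cite[Lemma 3.1]{CP11}.
A difference of two elements of $\Sigma_i$ splits into two orthogonal matrices of rank at most $k_i$.
Passing to the net therefore changes $x^TMy$ by at most $(2\sqrt2/6)\|M\|_{\Sigma_i}\le\frac12\|M\|_{\Sigma_i}$.
\end{proof}

\section{Proof of the Main Theorem}

We begin with three lemmas that construct the first map.
Polylogarithmic losses are harmless in them.

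\begin{lemma}\label{lem:chain}
Let $r\le N$.
Let $V$ have at most $N^3$ rows and columns and entries of absolute value at most $\mu$, and suppose that $\|Vx\|_2\le3$ for all $2r$-sparse unit vectors $x$.
If $D$ is a $Cr\Lambda^2$-wise independent sign matrix, then $\|V^TDV\|_{(r)}\le C\Lambda^2\mu\sqrt r$ with probability at least $1-N^{-4}$.
\end{lemma}

\begin{proof}
It suffices to bound $|x^TV^TDVx|$ on a net of $e^{Cr\Lambda}$ unit vectors that are $2r$-sparse.
Let $j_*$ be least with $2^{j_*}\ge\sqrt{2r}$, and put $x^0=x$ and $x^{j_*}=0$.

Since $\|x\|_1\le\sqrt{2r}$, the vector $x$ is the mean of a distribution on $0$ and the vectors $\pm\sqrt{2r}\,e_c$.
For $1\le j<j_*$, Hoeffding's inequality shows that some average $x^j$ of $\lceil Cr\Lambda/4^j\rceil$ such vectors satisfies $\|V(x-x^j)\|_\infty\le2^j\mu$.
This inequality also holds for $j=j_*$.
Define, coordinatewise,
\[
g^0=|Vx|,\qquad g^j=\max(|Vx^j|-2^j\mu,\,0),\qquad\Delta^j=(g^{j-1})^2-(g^j)^2 .
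\]
Then $g^j\ge0$ and $0\le g^0-g^j\le2^{j+1}\mu$, so $\|\Delta^j\|_2\le C2^j\mu$.
Also $g^{j_*}=0$, so $x^TV^TDVx=\sum_{j=1}^{j_*}\langle\xi,\Delta^j\rangle$, where $\xi$ is the diagonal of $D$.

The vector $\Delta^j$ is determined by $x^{j-1}$ and $x^j$, so it takes at most $\exp(Cr\Lambda^2/4^j)$ values.
Apply Theorem~\ref{thm:hw} with $w$ a sufficiently large multiple of $r\Lambda^2/4^j$, and note that $r/4^j\ge1/8$.
With probability at least $1-N^{-4}$, every term satisfies $|\langle\xi,\Delta^j\rangle|\le C\Lambda\mu\sqrt r$.
There are $j_*\le\Lambda$ terms.
\end{proof}

\begin{lemma}\label{lem:kw}
Let $\Gamma$ be symmetric with zero diagonal, and let $D$ be a $9w$-wise independent sign matrix.
Write a vector $y$ as $a+b$, where $a$ consists of its $w$ largest coordinates.
With probability at least $1-e^{-w}$,
\[
|y^TD\Gamma Dy|\le C\min\Bigl\{\|\Gamma\|_{(w)}\|y\|_2^2,\ \ \sqrt w\|D_b\Gamma D_b\|_{S_2}+\|\Gamma\|_2\|y\|_{[w]}^2\Bigr\}.
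\]
\end{lemma}

\begin{proof}
Condition on the signs on the support of $a$.
The other signs remain $8w$-wise independent.
By Theorem~\ref{thm:hw} with parameter $w+1$, with the required probability $|y^TD\Gamma Dy|$ is at most
\[
|a^TD\Gamma Da|+C\sqrt w\|D_b\Gamma Da\|_2+C\sqrt w\|D_b\Gamma D_b\|_{S_2}+Cw\|D_b\Gamma D_b\|_2 .
\]
The second bound follows from $\|b\|_\infty\le\|a\|_2/\sqrt w$.

For the first, let $\delta=\|\Gamma\|_{(w)}$, and split $y$ into groups $y_0=a,y_1,y_2,\dots$ of $w$ coordinates in order of decreasing magnitude.
Then $\sum_{l\ge1}\|y_l\|_\infty^2\le\|y\|_2^2/w$.
Each corresponding block of $\Gamma$ has operator norm at most $\delta$ and Frobenius norm at most $\delta\sqrt w$.
Summing squares over the blocks bounds each of the four terms by $C\delta\|y\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $n,N'\le N^2$ with $n$ a power of two, let $\Lambda\le r\le N$ be an integer, and suppose that $\gamma:=\Lambda^3\sqrt{r/n}\le1$.
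There is a random $n\times N'$ matrix $\Psi$, sampled from $O(r\Lambda^4)$ bits, such that $\Psi$ and $\Psi^T$ can be applied in $O((n+N')\log n)$ operations.
For any family $\cF$ of at most $e^r$ subsets of $[n]$ with $[n]\in\cF$, each of the following holds with probability at least $1-N^{-3}$.
\begin{enumerate}
\item[(a)] Given at most $e^r$ unit vectors, each of them satisfies $\bigl|\|P_I\Psi x\|_2-\sqrt{|I|/n}\bigr|\le\gamma$ for all $I\in\cF$.
\item[(b)] Given a model and a level $L$ with $\ln|\cN_L|\le r/3$, all $x\in\Sigma_0$ and $I\in\cF$ satisfy
\[
\|P_I\Psi x\|_2\le\sqrt{|I|/n}+2^{L+1}\gamma,\qquad\bigl|\|\Psi x\|_2^2-1\bigr|\le6\cdot2^L\gamma .
\]
\end{enumerate}
If $N'=n$, then $\Psi=HD_3HD_2HD_1$ for independent, identically distributed sign matrices $D_1,D_2,D_3$.
\end{lemma}

\begin{proof}
We use $O(\Lambda)$ independent sign matrices, each $Cr\Lambda^2$-wise independent, which cost $O(r\Lambda^4)$ bits.
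Pad the input with zeros to length $n_0$, the least power of two that is at least $\max(n,N')$.

Starting from the $n_0\times n_0$ matrix $H$, repeatedly halve the number of rows as follows.
Let $V_0,V_1$ be the top and bottom halves of the current matrix, and let $D$ be a fresh sign matrix.
Keep row $l$ of $V_0$ if $D_{ll}=1$ and row $l$ of $V_1$ otherwise, and multiply by $\sqrt2$.
Stop at a matrix $V$ with $n$ rows, and set
\[
\Psi=HD_3HD_2VD_1 .
\]
To apply $V$, transform each of the $n_0/n$ segments of length $n$ by $H$.
Each output is then a scaled signed sum of $n_0/n$ of the results.
This gives the running time, and the transpose is applied by reversing these steps.

A halving step changes the Gram matrix by $V_0^TDV_0-V_1^TDV_1$.
Lemma~\ref{lem:chain} applies as long as the Gram matrix is within distance $1$ of $\Id$ in $\|\cdot\|_{(r)}$, and bounds this change by $C\Lambda^2\sqrt{r/n'}$ when $n'$ rows remain.
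These bounds form a geometric series.
Induction, followed by one more application of the lemma to the matrix $[\,H\ \ V\,]$, gives
\begin{equation}\label{eq:alpha}
\|V^TV-\Id\|_{(r)}\le\alpha,\qquad\|HD_2V\|_{(r)}\le\alpha,\qquad\text{where }\alpha=C\Lambda^2\sqrt{r/n}\le1 .
\end{equation}

To prove (a), let $x$ be one of the given vectors and let $y=HD_2VD_1x$.
The columns of $V$ are unit vectors, so Lemma~\ref{lem:kw} with $w=5r$ gives $|\|y\|_2-1|\le C\alpha$.
If $v$ is an $r$-sparse unit vector, then $u=(HD_2V)^Tv$ has $\|u\|_{[r]}\le\alpha$ by Eq.~\eqref{eq:alpha}.
The largest $r$ coordinates of $u$ contribute at most $\alpha$ to $\langle v,y\rangle=\langle u,D_1x\rangle$, and the other coordinates have magnitude at most $\alpha/\sqrt r$.
Theorem~\ref{thm:hw} with $w=\lceil Cr\Lambda\rceil$, and a union bound over a net of such $v$, give $\|y\|_{[r]}\le C\sqrt\Lambda\,\alpha=:\sigma$.

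Write $y=a+b$ with $\|a\|_2\le\sigma$ and $\|b\|_\infty\le\sigma/\sqrt r$.
Let $I\in\cF$ and $\eps=|I|/n$.
The matrix $B=D_bHP_I^TP_IHD_b$ is positive semidefinite, with $\tr B=\eps\|b\|_2^2$, $\|B\|_2\le\sigma^2/r$ and $\|B\|_{S_2}^2\le\|B\|_2\tr B$.
Theorem~\ref{thm:hw} with $w=6r$ yields
\[
\bigl|\|P_IHD_3b\|_2^2-\eps\|b\|_2^2\bigr|\le C\bigl(\sigma\sqrt\eps\|b\|_2+\sigma^2\bigr).
\]
Hence $\|P_IHD_3b\|_2$ is within $C\sigma$ of $\sqrt\eps\|b\|_2$, and $\|P_I\Psi x\|_2$ is within $C\sigma\le\gamma$ of $\sqrt\eps$.
After union bounds over $x$ and $I$, the total failure probability is $O(\Lambda N^{-4})$.

For (b), apply (a) to the normalized nonzero vectors $x\pm x'$ with $x,x'\in\cN_L$.
Let $M=\Psi^TP_I^TP_I\Psi-\eps\Id$.
Polarization gives $|x^TMx'|\le2\gamma\sqrt\eps+\gamma^2$.
By Definition~\ref{def:model}, $\|M\|_{\Sigma_0}\le2^{L+1}(2\gamma\sqrt\eps+\gamma^2)$, which implies both claims.
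\end{proof}

We now remove the polylogarithmic loss.

\begin{proposition}\label{prop:model}
Let $p\ge\Lambda^{C_0}$ and $0<\eta<1$.
There is a random $Q\times N$ matrix $\Phi$ with $Q=O(p\eta^{-2})$, sampled from $O(p)$ bits and with the running times of Theorem~\ref{thm:main}, that has the following property.
For every model in $\R^N$ of complexity $p$ and depth at least $\lfloor C_0\log_2\Lambda\rfloor$, with probability at least $1-1/N$, all $x\in\Sigma_0$ satisfy $|\|\Phi x\|_2^2-1|\le\eta$.
\end{proposition}

\begin{proof}
Let $Q\ge p$ be a power of two and put $\theta=\sqrt{p/Q}$.
We obtain distortion $C\theta$, so it suffices to take $Q$ of order $p\eta^{-2}$.
We may assume that $Q<N$, as otherwise the identity works.

\paragraph{Parameters and the first map.}
Let $T=2^L$ be the least power of two with
\[
T\ge\begin{cases}\Lambda^{13}\theta^{-4}&\text{if }\theta>\Lambda^{-100}\quad\text{(Case 1)},\\ \Lambda^{13}&\text{if }\theta\le\Lambda^{-100}\quad\text{(Case 2)}.\end{cases}
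\]
In both cases $T\le2\Lambda^{413}$.
By taking $C_0$ large, we may assume that $p$ exceeds any fixed power of $T$ needed below, and that the depth of the model is at least $L$.
Let $J$ be the largest power of two not exceeding $p/\Lambda^8$, and set
\[
r=\lfloor p/\Lambda^6\rfloor,\qquad R=T^{15},\qquad n=RQ,\qquad m=Q/J,\qquad d=Rm .
\]
For $0\le i\le L$, set
\[
\eps_i=2^{-10i},\qquad h_i=\eps_iJ,\qquad q_i=2^{-i/2}p .
\]
The $h_i$ are integers.
Both $|\cN_i|$ and the number of subsets of $[J]$ of size at most $h_i$ are bounded by $e^{q_i}$.

Let $\Psi\in\R^{n\times N}$ come from Lemma~\ref{lem:spread}, so that $\gamma\le\sqrt{p/n}=\theta/\sqrt R$.
Divide its rows into $J$ blocks $\Psi_1,\dots,\Psi_J$ of size $d$, and write $\Psi_\cJ$ for the blocks indexed by $\cJ\subseteq[J]$.
Apply part (b) of the lemma to the family of all unions of blocks and all sets of $J$ coordinates.
This is allowed because $q_L\le p/\Lambda^{6.5}\le r/3$.
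Since $2T\gamma\le T^{-5}=\sqrt{\eps_L}$, we may assume that all $x\in\Sigma_0$ satisfy
\begin{equation}\label{eq:flat}
\bigl|\|\Psi x\|_2^2-1\bigr|\le\theta,\qquad
\|\Psi x\|_{[J]}\le3T\gamma,\qquad
\|\Psi_\cJ x\|_2\le2\sqrt{\eps_i}\ \text{ whenever }|\cJ|\le h_i .
\end{equation}

\paragraph{Seeds for the blocks.}
Block $j$ receives a string $z_j\in\{0,1\}^\kappa$, where $\kappa=T^{O(1)}$ is specified in each case.
For $0\le i<L$, let $w_i=\lceil12q_i/h_{i+1}\rceil$.
Then $\Lambda^8\le w_i\le T^{O(1)}$, and
\begin{equation}\label{eq:w}
h_iw_i\le Cq_i,\qquad\eps_i\sqrt{w_i/m}=\sqrt{\eps_i}\sqrt{h_iw_i/Q}\le C\,32^{-i}\theta .
\end{equation}
Let $X_i$ be a uniform string of length $2\kappa+\lceil8q_i\rceil$, and let $\Ext_i$ come from Theorem~\ref{thm:guv} with $\delta=e^{-w_i}$.
Its second input has length $O(w_i)$.
Choose $2h_i$-wise independent uniform values $u_{i1},\dots,u_{iJ}$ of this input, using a random polynomial over a field of size $2^{O(w_i)}$.
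All these objects are otherwise independent.
Put
\[
z_j=\bigoplus_{i=0}^{L-1}\Ext_i(X_i,u_{ij}).
\]
By Eq.~\eqref{eq:w}, this uses $\sum_iO(\kappa+q_i)=O(p)$ bits.

To analyze level $i$, we condition on everything except $X_i$ and the $u_{ij}$, and use two facts.
\begin{enumerate}
\item[(F1)] Fix at most $e^{4q_i}$ pairs $(j,E)$, where $E\subseteq\{0,1\}^\kappa$ has density at most $2e^{-w_i}$.
With probability at least $1-e^{-q_i}$ over $X_i$, all pairs satisfy $\Pr_{u_{ij}}[z_j\in E]\le3e^{-w_i}$.
This follows from Theorem~\ref{thm:guv} applied to translates of the sets $E$, since $e^{4q_i}2^{-8q_i}\le e^{-q_i}$.
\item[(F2)] Among at most $J$ independent events, each of probability at most $3e^{-w_i}$, more than $h_{i+1}$ occur with probability at most $(3Je^{-w_i})^{h_{i+1}}\le e^{-6q_i}$.
\end{enumerate}

\paragraph{Case 1.}
Here $d=T^{O(1)}$.
We rotate each block, and then mix the blocks with a second spreading map.

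For some $\kappa=\operatorname{poly}(d)$, there is an efficiently computable map $z\mapsto G(z)$ from $\{0,1\}^\kappa$ to $d\times d$ orthogonal matrices such that, for all unit vectors $v,v'$ and all $w\ge1$,
\begin{equation}\label{eq:haar}
\Pr_z\bigl[|v^TG(z)v'|>C\sqrt{w/d}\,\bigr]\le2e^{-w}.
\end{equation}
Indeed, apply Gram--Schmidt to a Gaussian matrix discretized to $\operatorname{poly}(d)$ bits, returning $\Id$ if it is singular.
Except with probability $e^{-d}$, the Gaussian matrix and its inverse have norm $e^{O(d)}$, and the output is within $1/d$ of a Haar orthogonal matrix.
For $w\le d$, Eq.~\eqref{eq:haar} then follows from concentration on the sphere, and for $w>d$ it is trivial.

Let $W=D_4HD_3HD_2HD_1$ be $n\times n$, with four fresh sign matrices distributed as in Lemma~\ref{lem:spread}.
The conclusions of that lemma hold for both $W$ and $W^T$.
Let $A=\sqrt R\,P_{[Q]}W^T$, with column blocks $A_1,\dots,A_J$ of width $d$, and define
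\[
\Phi_j=A_jG(z_j)\Psi_j,\qquad\Phi_\cJ=\sum_{j\in\cJ}\Phi_j,\qquad\Phi=\Phi_{[J]} .
\]
We may assume that
\begin{equation}\label{eq:A}
\|A_j^TA_j-\Id\|_2\le6\theta\ \text{ for all }j,\qquad\|A_\cJ\|_2\le2\sqrt{R\eps_i}\ \text{ whenever }|\cJ|\le h_i .
\end{equation}
For the first bound, apply Lemma~\ref{lem:spread}(a) to $W^T$, with $I=[Q]$ and a $1/4$-net in each block; there are at most $J9^d\le e^r$ net points.
For the second, note that by Lemma~\ref{lem:models} the entire unit sphere on the first $Q$ coordinates is the set $\Sigma_0$ of a model of complexity $CQ$.
As $CQ/\sqrt T\le Cp/\Lambda^{6.5}\le r/3$, Lemma~\ref{lem:spread}(b) applies to $W$ and this model, just as in Eq.~\eqref{eq:flat}.

Fix $i<L$.
Apply (F1) to the events in Eq.~\eqref{eq:haar}, with $w=w_i$ and with $v,v'$ in a $d^{-1/2}$-net.
There are at most $J(3\sqrt d)^{2d}\le e^{4q_i}$ pairs.
Passing to the net changes $v^TG(z)v'$ by at most $2/\sqrt d$.
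So, with $\tau_i=C\sqrt{w_i/d}$, we may assume that $X_i$ satisfies
\[
\Pr_{u_{ij}}\bigl[|v^TG(z_j)v'|>\tau_i\|v\|_2\|v'\|_2\bigr]\le3e^{-w_i}\qquad\text{for all }j\text{ and all }v,v'\in\R^d .
\]

Take $x,x'\in\cN_i$ and disjoint sets $\cI,\cJ\subseteq[J]$ of size at most $h_i$.
Call $j\in\cJ$ \emph{bad} for $(\cI,\cJ,x,x')$ if
\[
|\langle\Phi_\cI x,\Phi_jx'\rangle|>\tau_i\|A_j^T\Phi_\cI x\|_2\|\Psi_jx'\|_2 .
\]
Conditioning on the $u_{ij}$ with $j\in\cI$ fixes $\Phi_\cI x$, and leaves those with $j\in\cJ$ independent and uniform.
By (F2) and a union bound over at most $e^{4q_i}$ tuples, we may assume that every tuple has at most $h_{i+1}$ bad indices.

Let $\nu$ be the maximum of $\|\Phi_\cJ x\|_2$ over all $\cJ\subseteq[J]$ and $x\in\Sigma_0$, and let
\[
\beta_i=\max\bigl\{\|\Phi_\cI^T\Phi_\cJ\|_{\Sigma_i}:\cI\cap\cJ=\emptyset,\ |\cI|,|\cJ|\le h_i\bigr\}.
\]
Let $\cJ'$ be the bad set of $(\cI,\cJ,x,x')$.
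Cauchy--Schwarz and Eqs.~\eqref{eq:flat}, \eqref{eq:w} and~\eqref{eq:A} give
\[
|\langle\Phi_\cI x,\Phi_{\cJ\setminus\cJ'}x'\rangle|\le\tau_i\|A_\cJ\|_2\,\nu\,\|\Psi_\cJ x'\|_2\le4\tau_i\sqrt R\,\eps_i\nu\le C\,32^{-i}\theta\nu .
\]
Now exchange the roles of the two sides, and let $\cI'\subseteq\cI$ be the bad set of $(\cJ',\cI,x',x)$.
The same bound holds for $|\langle\Phi_{\cI\setminus\cI'}x,\Phi_{\cJ'}x'\rangle|$.
The remaining term of $\langle\Phi_\cI x,\Phi_\cJ x'\rangle$ satisfies
\[
|\langle\Phi_{\cI'}x,\Phi_{\cJ'}x'\rangle|\le\|\Phi_{\cI'}^T\Phi_{\cJ'}\|_{\Sigma_i}\le2\beta_{i+1}.
\]
Passing from $\cN_i$ to $\Sigma_i$, we obtain
\[
\beta_i\le C\,32^{-i}\theta\nu+4\beta_{i+1}.
\]
At the last level, $\|\Phi_\cJ x\|_2\le\|A_\cJ\|_2\|\Psi_\cJ x\|_2$ gives $\beta_L\le16R\eps_L^2=16T^{-5}$.
Since $4^L=T^2$ and $T\ge1/\theta$, it follows that $\beta_0\le C\theta(\nu+1)$.

Finally, for any $\cJ\subseteq[J]$ and a uniformly random subset $\cI\subseteq\cJ$,
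\begin{equation}\label{eq:decouple}
\|\Phi_\cJ x\|_2^2=\sum_{j\in\cJ}\|\Phi_jx\|_2^2+4\,\E_\cI\langle\Phi_\cI x,\Phi_{\cJ\setminus\cI}x\rangle .
\end{equation}
By Eq.~\eqref{eq:A}, the first sum is within a factor $1\pm6\theta$ of $\|\Psi_\cJ x\|_2^2$.
Thus $\nu^2\le C+C\nu$, so $\nu\le C$ and $\beta_0\le C\theta$.
Taking $\cJ=[J]$ gives $|\|\Phi x\|_2^2-1|\le C\theta$ for all $x\in\Sigma_0$.

\paragraph{Case 2.}
The blocks may now be too large for dense rotations, so we compress each one separately.
We have $m\ge\theta^{-2}\ge\Lambda^{200}\ge R$.
Let $F$ be the $m\times d$ matrix with entries $m^{-1/2}(-1)^{\operatorname{Tr}(at^3+bt)}$, where $t\in\mathbb F_m$ indexes the rows, $b\in\mathbb F_m$, and $a$ ranges over $R$ fixed elements of $\mathbb F_m$.
For each $a$, the corresponding columns form a Walsh--Hadamard matrix up to signs and permutations.
Hence $F$ and $F^T$ can be applied in $O(d\log m)$ operations, and $\Gamma_0=F^TF-\Id$ has zero diagonal and $\|\Gamma_0\|_2\le R$.
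Weil's bound for additive character sums of cubic polynomials shows that the entries of $\Gamma_0$ have absolute value at most $2/\sqrt m$.

Let $D(z)$ be a $d\times d$ sign matrix that is $9\max_iw_i$-wise independent for uniform $z\in\{0,1\}^\kappa$, where $\kappa=T^{O(1)}$.
Let $D_*$ be a fresh $18r$-wise independent $n\times n$ sign matrix.
Define
\[
\Phi=\Bigl(\bigoplus_{j=1}^JFD(z_j)\Bigr)D_*\Psi ,
\]
where the first factor is block diagonal.
For $\cJ\subseteq[J]$, let $\Gamma_\cJ$ be block diagonal with block $D(z_j)\Gamma_0D(z_j)$ for $j\in\cJ$ and zero blocks elsewhere.
Put
\[
M_\cJ=\Psi^TD_*\Gamma_\cJ D_*\Psi,\qquad\beta_i=\max_{|\cJ|\le h_i}\|M_\cJ\|_{\Sigma_i}.
\]
Since $M_{[J]}=\Phi^T\Phi-\Psi^T\Psi$, it suffices to show that $\beta_0\le C\theta$.

Let $\zeta=\Lambda^8T^2\theta^2$.
For $x,x'\in\Sigma_0$ and $y=D_*\Psi(x\pm x')$, Eq.~\eqref{eq:flat} and $p/J\le2\Lambda^8$ give
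\begin{equation}\label{eq:top}
\|y\|_{[J]}^2/J\le C\Lambda^8T^2/n,\qquad R\|y\|_{[s]}^2\le C\zeta\quad\text{for }s=O(p).
\end{equation}

Fix $i<L$ and $x,x'\in\cN_i$.
Call $j$ \emph{bad} for $(x,x')$ if, for either choice of sign, the $j$th block $y_j$ of $y$ violates
\[
|y_j^TD(z_j)\Gamma_0D(z_j)y_j|\le C\bigl(\sqrt{w_i/m}\,\|y_j\|_2^2+R\|y_j\|_{[w_i]}^2\bigr).
\]
By Lemma~\ref{lem:kw}, the values of $z_j$ that make $j$ bad have density at most $2e^{-w_i}$.
By (F1), (F2) and a union bound, we may assume that for all $x,x'\in\cN_i$, every set $\cJ$ of size at most $h_i$ has a set $\cJ'$ of at most $h_{i+1}$ bad indices.
Polarization and Eqs.~\eqref{eq:flat}, \eqref{eq:w} and~\eqref{eq:top} give
\[
|x^TM_{\cJ\setminus\cJ'}x'|\le C\eps_i\sqrt{w_i/m}+CR\max_\pm\|y\|_{[h_iw_i]}^2\le C\,32^{-i}\theta+C\zeta .
\]
Also $|x^TM_{\cJ'}x'|\le2\beta_{i+1}$.
Therefore
\[
\beta_i\le C\,32^{-i}\theta+C\zeta+4\beta_{i+1}.
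\]

To bound $\beta_L$, condition only on $\Psi$ and the $z_j$, and use the randomness of $D_*$.
Apply Lemma~\ref{lem:kw} with $w=2r$ to each $\Gamma_\cJ$ with $|\cJ|\le h_L$ and each vector $\Psi(x\pm x')$ with $x,x'\in\cN_L$.
There are at most $e^r$ choices.
We have $\|\Gamma_\cJ\|_{S_2}^2\le4h_Ld^2/m=4\eps_LnR$.
By Eq.~\eqref{eq:top}, the vector $b$ in the lemma has $\|b\|_\infty^2\le C\Lambda^8T^2/n$.
Thus, except with probability $e^{-r}$,
\[
\beta_L\le C\sqrt p\,\frac{\Lambda^8T^2}{n}\sqrt{\eps_LnR}+C\zeta=C\Lambda^8T^{-3}\theta+C\zeta .
\]
Unrolling the recursion gives
\[
\beta_0\le C\theta+C\Lambda^8T^{-1}\theta+CT^2\zeta\le C\theta+C\Lambda^{60}\theta^2\le C\theta .
\]

\paragraph{Resources.}
In either case the failure probability is at most $3N^{-3}+e^{-r}+2\sum_{i<L}e^{-q_i}\le1/N$.
The strings $z_j$ use $O(p)$ bits, and $\Psi$, $W$ and $D_*$ use $O(r\Lambda^4)=O(p)$ bits.
Applying $\Phi$ or $\Phi^T$ takes $O((N+n)\log n)$ operations, plus $O(nd)$ in Case 1.
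For $C_0$ large, this is $O(N\log Q+Q\Lambda^{C_0})$.
All factors are computed from the seed in polynomial time.
Since $\theta\ge N^{-1/2}$, it suffices to store their entries to $O(\Lambda)$ bits of precision.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rank}]
Apply Proposition~\ref{prop:model} to the models of Lemma~\ref{lem:models}.
The distribution of $\Phi$ depends only on $N$, $p$ and $\eta$, and in particular not on $U$.
\end{proof}

It remains to treat polylogarithmic $k$.
In that range $\log(eN/k)=\Theta(\log N)$, and for fixed $\eta$ a dense matrix can be applied in time $N\operatorname{polylog}N$.
The argument of Case 1 can then be run directly on the columns.

\begin{proposition}\label{prop:small}
For all $1\le k\le N$ and $0<\eta<1$, one can sample in polynomial time a matrix with $Q=O(k\eta^{-2}\log N)$ rows, using $O(Q)$ bits, that has the $(k,\eta)$-restricted isometry property with probability at least $1-1/N$.
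\end{proposition}

\begin{proof}
Let $Q=\lceil Ck\Lambda\eta^{-2}\rceil$, which we may assume is less than $N$, and let $\delta=N^{-1000}$.
Use Theorem~\ref{thm:guv} with $\kappa=Q$, $a=5Q$ and error $\delta/N$.
For a uniform $X$, let $\phi(u)\in\{\pm Q^{-1/2}\}^Q$ be the vector encoded by $\Ext(X,u)$.
The columns of $\Phi$ are $\phi(u_1),\dots,\phi(u_N)$, where the $u_c$ are uniform and $2k$-wise independent.
This uses $O(Q+k\Lambda)=O(Q)$ bits.

Let $\tau=C\sqrt{\Lambda/Q}$.
By Hoeffding's inequality and Theorem~\ref{thm:guv}, except with probability $(5/8)^Q$ over $X$, every $v$ in a $1/2$-net of the unit sphere satisfies $\Pr_u[|\langle\phi(u),v\rangle|>\tau]\le2\delta/N$.
Consider the largest average of $|\langle\phi(u),v\rangle|$ over a set of values $u$ of density at least $\delta$.
This is a seminorm in $v$.
It is at most $\tau+2/N\le2\tau$ on the net, and hence at most $4\tau$ on the sphere.
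So $\Pr_u[|\langle\phi(u),v\rangle|>4\tau\|v\|_2]<\delta$ for every $v$.

Let $s_i=\lfloor k/64^i\rfloor$.
When $s_i\ge1$, take $1/4$-nets on all supports of size at most $s_i$, together with all coordinate restrictions of their points.
This gives at most $N^{2s_i}$ vectors $x$.
Call $c\notin\operatorname{supp}x$ bad for $x$ if $|\langle\phi(u_c),\Phi x\rangle|>4\tau\|\Phi x\|_2$.
More than $s_{i+1}$ indices are bad for $x$ with probability at most $(N\delta)^{s_{i+1}+1}\le N^{-15s_i}$.
We may therefore assume that this happens for no $i$ and $x$.

Let $\nu$ be the maximum of $\|\Phi x\|_2$ over $k$-sparse unit vectors.
Let $\beta_i$ be the maximum of $|\langle\Phi x,\Phi x'\rangle|$ over disjointly supported $s_i$-sparse vectors of norm at most $1$.
Given net points $x,x'$, restrict $x'$ to the indices that are bad for $x$, and then restrict $x$ to the indices that are bad for the resulting vector.
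Each step changes the inner product by at most $4\tau\sqrt{s_i}\,\nu$.
Hence $\beta_i\le16\tau\sqrt{s_i}\,\nu+2\beta_{i+1}$.
Since $\beta_i=0$ once $s_i=0$, we get $\beta_0\le C\tau\sqrt k\,\nu$.

The columns of $\Phi$ are unit vectors, so the identity in Eq.~\eqref{eq:decouple} gives $|\|\Phi x\|_2^2-1|\le4\beta_0$ for all $k$-sparse unit vectors $x$.
If the constant in $Q$ is large enough, then $4\beta_0\le\eta\nu/2$.
This forces $\nu\le2$, and so $4\beta_0\le\eta$.
\end{proof}

\end{document}
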